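# The sparsest spurious local minimizer in high dimensional regression models with group SCAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many irrelevant groups a local minimizer of the group SCAD criterion must select if it is not the oracle estimator. We assume independent Gaussian predictors in $p$ groups of size $d$ with $pd/n\to\infty$, finite variance errors with a bounded density, sparse well separated signals, and a penalty above the noise level. We give an explicit lower bound that holds for all stationary points, and show that it is asymptotically attained when $p\ge n^{1+c}$ or $\log p=o(d)$.

*Keywords:* Group SCAD; High dimension; Kac–Rice formula; Local minimizer; Oracle property

## 1. Introduction

The LASSO of Tibshirani (1996) has a convex criterion but shrinks large coefficients. The SCAD of Fan and Li (2001) and the MCP of Zhang (2010) remove this bias at the price of convexity. Kim et al. (2008) showed that the oracle estimator is still a local minimizer of the SCAD criterion in high dimensions. For grouped predictors, Yuan and Lin (2006) introduced the group LASSO and Wang et al. (2007) the group SCAD. Guo et al. (2015) proved that the oracle estimator is a local group SCAD estimator when the groups have bounded size and their number grows polynomially.

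Such a theorem says nothing about the other local minimizers, which we call spurious. Zhang (2010), Kim and Kwon (2012) and Zhang and Zhang (2012) obtained uniqueness among sparse local solutions from sparse eigenvalue conditions; see Huang et al. (2012) for related results on groups. For Gaussian designs, these conditions cover models with up to a small multiple of $n/\log p$ variables. Loh and Wainwright (2015, 2017) treated all stationary points in an $l_1$ ball whose radius is at most of order $1/\lambda$. These conditions are sufficient only. They do not locate the first spurious solution, or show how it depends on the group size.

In this paper, we locate it by one scalar equation, under the assumptions listed in the abstract. The equation covers both bounded and growing group sizes, and penalties of any order allowed by the signal. Two consequences are as follows.

- In the polynomial regime of Guo et al. (2015), let $d$ be fixed, $p=n^\alpha$ with $\alpha>1$, and $\lambda=n^{\kappa-1/2}$ with $0<\kappa<1/2$. The sparsest spurious local minimizer selects about $n\kappa/(d\kappa+\alpha-1)$ irrelevant groups. The largest ball free of spurious stationary points has $l_1$ radius of order $n\lambda$, rather than $1/\lambda$.
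- If $\log p=o(d)$ and $a=3$, every spurious stationary point contains more than $8n/9$ irrelevant variables, with probability tending to one.

The lower bound uses the Kac–Rice formula, which Maillard et al. (2020) and Montanari and Saeed (2026) applied to smooth empirical risks with proportional dimension. The construction uses the spread theorem of Frankston et al. (2021) and the device of passing to a link from Alweiss et al. (2021). Conditioning on the noise when counting sparse fits goes back at least to Gamarnik and Zadik (2022).

## 2. The group SCAD and its local minimizers

In this section, we describe the model and the threshold, and then state and prove the main result.

Let $Y=\sum_{j=1}^pX_j\beta_j^*+\epsilon$, where each $X_j$ is $n\times d$. Exactly the first $q\ge1$ of the $\beta_j^*$ are nonzero, and $X^{(1)}=(X_1,\dots,X_q)$. The oracle estimator $\hat\beta^o$ is the least squares fit on $X^{(1)}$. All quantities may depend on $n$, and $\|\cdot\|$ is the Euclidean or operator norm. The criterion is

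$$Q(\beta)=\frac1{2n}\|Y-X\beta\|^2+\sum_{j=1}^pP_\lambda(\|\beta_j\|),$$

where $P_\lambda(0)=0$, $P'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ and $a>2$ is fixed. We only use that $P'_\lambda$ is continuous and piecewise linear, with slopes in $[-1/(a-1),0]$, and that

$$(\lambda-t/a)_+\le P'_\lambda(t)\le\lambda I(t<a\lambda).\tag{1}$$

A point $\beta$ is *stationary* if the vectors $g_j=X_j^{\mathrm T}(Y-X\beta)/n$ satisfy $g_j=P'_\lambda(\|\beta_j\|)\beta_j/\|\beta_j\|$ when $\beta_j\ne0$, and $\|g_j\|\le\lambda$ otherwise. Every local minimizer is stationary.

Put $h(x)=x-1-\log x$. For $s\ge0$, let $x(s)\ge1$ solve $h(x)=s$, so that $1+s\le x(s)\le2(1+s)$. The noise level is $\lambda_0=\sigma\{d\,x(2d^{-1}\log p)/n\}^{1/2}$. We impose three conditions.

(A1) The entries of $X$ are independent $N(0,1)$, and $pd/n\to\infty$. The errors are i.i.d. and independent of $X$. Their law is fixed, with mean zero, variance $\sigma^2$ and a bounded density.

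(A2) $\lambda\ge(1+\eta)\lambda_0$ for a constant $\eta>0$.

(A3) $\lambda\sum_{j\le q}\|\beta_j^*\|\to0$ and $\min_{j\le q}\|\beta_j^*\|/\{\lambda\sqrt{\log(2q)}\}\to\infty$.

(A1) does not require the group size to be bounded. (A2) keeps the irrelevant groups at zero in the oracle fit. (A3) holds, for example, if $q$ and the nonzero norms are fixed and $\lambda\to0$. Together the conditions give $n\lambda^2\ge\sigma^2(d+2\log p)$, $q\lambda^2\to0$ and $q(d+\log p+\log n)=o(n)$.

For $0<\rho<1$ and $v\ge1$, define

$$L_\rho(y)=\log(1-\rho+\rho y)-\rho\log y,\qquad J(\rho,v)=\max_{u>0}\{L_\rho(uv)-h(u)\}.$$

Let $A=a^2n\lambda^2/(d\sigma^2)$ and $\gamma=(2/d)\{\log(p/n)\}_+$. Let $\rho^*$ be the unique root in $(0,1-1/A]$ of

$$J\big(\rho,(1-\rho)A\big)=\gamma\rho,\tag{2}$$

and set $m^*=n\rho^*/d$ and $T^*=a^2\lambda^2m^*$. The left side of (2) is the large deviation cost for $\rho n/d$ given irrelevant groups to have least squares coefficients of norm $a\lambda$. The right side accounts for the number of ways to choose these groups. Finally, let

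$$T(\beta)=\sum_{j>q}\min(\|\beta_j\|,a\lambda)^2 .$$

**Theorem 1.** *Assume (A1)–(A3) and fix $\delta\in(0,1)$. The following hold with probability tending to one.*

*(i) $\hat\beta^o$ is a strict local minimizer of $Q$, and every other stationary point satisfies $T(\beta)\ge(1-\delta)T^*$. In particular, such a point selects at least $(1-\delta)m^*$ irrelevant groups, and*

$$\sum_{j>q}\|\beta_j\|\ge(1-\delta)a\lambda m^*,\qquad\|\beta-\beta^*\|^2\ge(1-\delta)T^*.$$

*(ii) Suppose also that $p\ge n^{1+c}$ for a constant $c>0$, or that $\log p=o(d)$. Then some local minimizer other than $\hat\beta^o$ selects at most $(1+\delta)m^*$ irrelevant groups. If moreover $\limsup\rho^*<1$, it can be chosen strict, with*

$$\sum_{j>q}\|\beta_j\|\le(1+\delta)a\lambda m^*,\qquad\|\beta-\beta^*\|^2\le(1+\delta)T^*.$$

**Proof.** We take $\sigma=1$. Positive constants $c,C$ may change from line to line, and "whp" means with probability tending to one. We write $\Pr_u$ for probability when $\epsilon\sim N(0,I/u)$. Step 1 studies equation (2), Steps 2 and 3 prove (i), and Steps 4 and 5 prove (ii).

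***Step 1. The threshold equation.*** The function maximized in $J(\rho,v)$ is strictly concave, and its derivative at $u=1$ is nonnegative. At the maximizer $u$, put $y=uv$, $z=1-\rho+\rho y$ and $\omega=1-1/z$. Then

$$u=1-\rho+\rho y/z=1+(1-\rho)\omega\in[1,2),\qquad J=\rho h(y)-h(z)-h(u)\le\log z.\tag{3}$$

The envelope theorem gives

$$v\,\partial_vJ=u-1\in[0,1),\qquad J-\rho\,\partial_\rho J=h(1-\omega)-h(u)\ge D(z),\tag{4}$$

where $D(z)=h(1-\omega)-h(1+\omega)=\log(2z-1)-2\omega$. The function $D$ is positive for $z>1$, and $D(z)\sim\log z$ as $z\to\infty$.

Let $\bar\rho=1-1/A$ and $\psi(\rho)=J(\rho,(1-\rho)A)/\rho$. By (4), $-\rho^2\psi'(\rho)\ge D(z)$, and here $z-1\ge A\rho(\bar\rho-\rho)$. So $\psi$ decreases strictly to $\psi(\bar\rho)=0$.

Write $x=x(\gamma)$, so that $A\ge4x$. At $\rho=1/x-1/A$, the choice $u=1$ and the inequality $\log s\ge1-1/s$ give

$$\rho\psi(\rho)\ge(1-\rho)\log\{(1-\rho)A/x\}-\rho\log x\ge\rho(x-1)-\rho\log x=\rho\gamma .$$

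Hence $\rho^*$ exists, is unique, and satisfies

$$\frac3{4x(\gamma)}\le\frac1{x(\gamma)}-\frac1A\le\rho^*\le1-\frac1A.\tag{5}$$

In particular, $T^*=A\rho^*\ge3$ and $m^*\to\infty$.

Suppose that $\delta/A\le\rho\le\bar\rho/(1+\delta)$. For $s\in[\rho,(1+\delta/2)\rho]$ we have $z\ge1+\delta^2/6$, so $-s^2\psi'(s)\ge c(1+\log z)\ge c\{1+s\psi(s)\}$. Integration gives, with $c$ depending only on $\delta$,

$$\psi(\rho)\ge(1+c)\,\psi\big((1+\delta)\rho\big)+c/\rho.\tag{6}$$

Lastly, fix $y\ge1$ and regard $z$, $\omega$ and $u=1+(1-\rho)\omega$ as functions of $\rho$. Put $\Psi_y(\rho)=L_\rho(y)-h(u)$. Since $\partial_\rho u\ge-\omega$ and $h$ is convex,

$$\Psi_y-\rho\Psi_y'\ge h(1+\omega)-h(u)-\rho\omega h'(u)\ge0.$$

Thus

$$\Psi_y(\rho)/\rho\ \text{ is nonincreasing in }\rho.\tag{7}$$

***Step 2. Stationary points with small $T$.*** For $s,x\ge1$ we have

$$\Pr(\chi_d^2\ge dx)\le e^{-dh(x)/2},\qquad h(sx)\ge h(x)+h(s)x.$$

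By (A2), there is therefore a constant $\eta'>0$ such that, uniformly over random vectors $e$ independent of $X_j$,

$$\Pr\{\|X_j^{\mathrm T}e\|>(1-2\eta')n\lambda,\ \|e\|^2\le(1+\eta')n\}=o(1/p).\tag{8}$$

Let $V_j=X_j^{\mathrm T}(Y-X\hat\beta^o)/n$. Then $V_j=0$ for $j\le q$, and whp $\|V_j\|\le(1-2\eta')\lambda$ for all $j>q$.

The error $\hat\beta^o-\beta^*$ is rotation invariant in $\mathbb R^{qd}$, with squared norm $O_p(qd/n)$. Its largest block is thus $O_p(\lambda)$, and whp $\|\hat\beta_j^o\|>a\lambda$ for all $j\le q$. Near $\hat\beta^o$, the penalty is constant in the selected groups, the loss is strictly convex in them, and the other groups satisfy the stationarity condition strictly. So $\hat\beta^o$ is a strict local minimizer.

Let $\beta$ be stationary with $T(\beta)\le\delta_0$. Put $w=\beta-\hat\beta^o$ and $S=\{1,\dots,q\}\cup\{j:\|\beta_j\|>\eta'\lambda\}$. Then $|S|\lambda^2\le o(1)+\delta_0/\eta'^2$, and by (1),

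$$\|Xw\|^2/n=\langle V-g,w\rangle\le2\lambda\sum_{j\in S}\|w_j\|-\eta'\lambda\sum_{j\notin S}\|w_j\|.$$

It follows that $\sum_j\|w_j\|\le C(\sqrt{\delta_0}+o(1))\|w\|/\lambda$.

By Gordon (1988), a set of unit vectors with Gaussian width $W$ has $\min\|Xw\|\ge\sqrt{n-1}-W-s$ with probability at least $1-e^{-s^2/2}$. The unit vectors satisfying the preceding constraint have

$$W\le C(\sqrt{\delta_0}+o(1))(\sqrt d+\sqrt{2\log p})/\lambda\le C(\sqrt{\delta_0}+o(1))\sqrt n .$$

Since $a>2$, a small constant $\delta_0$ ensures that whp $\|Xw\|^2/n>\|w\|^2/(a-1)$ for all such $w\ne0$. On the other hand, $P_\lambda(\|\cdot\|)+\|\cdot\|^2/\{2(a-1)\}$ is convex, so $\langle V-g,w\rangle\le\|w\|^2/(a-1)$. Hence $\beta=\hat\beta^o$.

***Step 3. Stationary points with intermediate $T$.*** Cover $[\delta_0,(1-\delta)T^*]$ by at most $n+1$ intervals $[A\rho,A(\rho+1/n)]$ with $\delta_0/A\le\rho\le(1-\delta)\rho^*$. Fix one of them; all estimates below are uniform in this choice. Let $J,u,y$ correspond to $(\rho,(1-\rho)A)$, and put $\mu^2=(1-\rho)u$, so that $y=\mu^2A$.

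By (6), there is a constant $c_0\in(0,h(1+\eta))$ such that $\gamma'=\gamma+c_0(1+\gamma)$ satisfies

$$J-\gamma'\rho\ge c_0(1+\gamma\rho).\tag{9}$$

By (3) and (9), $y\ge x(\gamma')$. Also $x(\gamma')\le(1+\eta)x(\gamma)$. Since $d(1+\gamma)\to\infty$, we have $pe^{-d\gamma'/2}=o(n)$.

Choose $\iota_n\to0$ such that $|\,\|\epsilon\|^2/n-1|\le\iota_n$ whp. Let $\mathcal B$ be the event that this inequality holds and some stationary point has $T(\beta)$ in the chosen interval. By rotation invariance, $\Pr(\mathcal B\mid\epsilon)$ depends only on $\|\epsilon\|$. The density of $\|\epsilon\|^2$ is bounded uniformly in $n$, because that of $\epsilon_1^2+\epsilon_2^2$ is bounded. Comparing it with the density of $\chi_n^2/u$ gives

$$\Pr(\mathcal B)\le e^{nh(u)/2+o(n)}\Pr{}_u(\mathcal B).\tag{10}$$

For a stationary point, write

$$\Delta=\beta-\beta^*,\quad B=\|\Delta\|^2,\quad r=\epsilon-X\Delta,\quad R=\|r\|^2/n,\quad G=\langle g,\Delta\rangle .$$

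For $j>q$, put $s_j=\min\{\|\beta_j\|/(a\lambda),1\}$. Then $n\rho\le d\sum s_j^2\le n\rho+1$ and $\mu^2B\ge\rho y$.

Let $\zeta=\lambda\sum_{j\le q}\|\beta_j^*\|$, so that $1/n\le\zeta\to0$. The irrelevant groups contribute nonnegative terms to $G$, and the relevant groups contribute at least $-\zeta$ in total. Since $R+G=\langle r,\epsilon\rangle/n$, we obtain $R\le1+o(1)$ on $\mathcal B$. Also $r\ne0$ almost surely. Otherwise every nonzero group would have norm at least $a\lambda$, and $Y$ would lie in the span of fewer than $n$ columns of $X$.

*(a) The counting formula.* Fix the set $\mathcal A$ of nonzero groups, and let $U=\mathcal A\cup\{1,\dots,q\}$ and $N=d|U|$. Take $r$, $\beta_{\mathcal A}$ and $g_{U\setminus\mathcal A}$ as unknowns, with $g_{\mathcal A}$ determined by $\beta_{\mathcal A}$. In the rest of this step $g$ stands for $g_U$. A stationary point gives a zero of the Gaussian field

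$$\Phi=\big(r+X_U\Delta_U-\epsilon,\ \ X_U^{\mathrm T}r/n-g\big)\in\mathbb R^{n+N}.$$

The field is nondegenerate for $r\neq0$. It is smooth except on the hypersurfaces where some $\|\beta_j\|$ is a knot of $P'_\lambda$.

We use the following facts from Azaïs and Wschebor (2009, Theorem 6.2, Propositions 6.5 and 6.11). A smooth nondegenerate Gaussian field between spaces of equal dimension almost surely has no zero on a given submanifold of lower dimension. Its expected number of zeros in a Borel set is the integral, over that set, of its density at zero times $E(|\det\Phi'|\mid\Phi=0)$.

Put $\tau^2=1/u+B$ and $\Sigma=I-\Delta_U\Delta_U^{\mathrm T}/\tau^2$. Under $\Pr_u$, the vector $\epsilon-X_U\Delta_U$ is $N(0,\tau^2I)$. Given that it equals $r$, the vector $X_U^{\mathrm T}r/n$ is $N(-R\Delta_U/\tau^2,R\Sigma/n)$. Since $\Sigma^{-1}=I+u\Delta_U\Delta_U^{\mathrm T}$, the density of $\Phi$ at zero is

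$$(2\pi\tau^2)^{-n/2}\,\tau\sqrt u\,\Big(\frac n{2\pi R}\Big)^{N/2}\exp\Big\{-\frac n{2R}\big[\|g\|^2+u(R+G)^2\big]\Big\}.\tag{11}$$

*(b) The determinant.* We have $|\det\Phi'|=|\det(X_{\mathcal A}^{\mathrm T}X_{\mathcal A}/n+H)|$, where $H$ is the Hessian of the penalty. Let $M$ be block diagonal. For $t=\|\beta_j\|$, its block $M_j$ has eigenvalue $I(t<a\lambda)$ along $\beta_j$, and eigenvalue $P'_\lambda(t)/t$ on the orthogonal complement. Then $-M\preceq H\preceq M$, so $|\det\Phi'|\le\det(X_{\mathcal A}^{\mathrm T}X_{\mathcal A}/n+M)$.

Given $\Phi=0$,

$$X_{\mathcal A}^{\mathrm T}X_{\mathcal A}/n=g_{\mathcal A}g_{\mathcal A}^{\mathrm T}/R+Z^{\mathrm T}Z/n,$$

where $Z$ has $n-1$ independent centred Gaussian rows with covariance at most $I$. The expected determinant can only increase if we make these rows standard, one at a time. This follows from $\det(K+bb^{\mathrm T})=\det K+b^{\mathrm T}\mathrm{adj}(K)b$ for $K\succeq0$.

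For standard rows, a principal minor of $Z^{\mathrm T}Z/n$ of order $k\le n$ has mean at most $n!/\{(n-k)!\,n^k\}$, and larger minors vanish. For every $\nu>0$,

$$\frac{n!}{(n-k)!\,n^k}\le\nu^k\,n!\,(n\nu)^{-n}e^{n\nu}\le3\sqrt n\,e^{nh(\nu)}\nu^k .$$

Expand the determinant in an eigenbasis of $M+g_{\mathcal A}g_{\mathcal A}^{\mathrm T}/R$, and then remove the rank one term. This gives

$$E(|\det\Phi'|\mid\Phi=0)\le3\sqrt n\,e^{nh(\nu)}\Big(1+\frac{p\lambda^2}{R\nu}\Big)\prod_{j\in\mathcal A}\det(M_j+\nu I).\tag{12}$$

We take $\nu=\mu\sqrt{\max(R,\zeta)}$. Integrating out the direction of $r$ replaces $(2\pi)^{-n/2}dr$ by at most $\sqrt n\,e^{n/2}R^{n/2-1}dR$.

*(c) Small residuals.* Let $R=\zeta/k$ with $k>1$. The resulting integrand is at most its value at $R=\zeta$ times

$$e^{n\zeta}k^{2-n/2}\prod_{j\in U}k^{d/2}\exp\{-n\|g_j\|^2(k-1)/(2\zeta)\}.$$

If $j>q$ and $s_j\le1-\sqrt\zeta$, then (1) gives $n\|g_j\|^2\ge d\zeta$, so the $j$th factor is at most one. The other groups in $U$ contain at most $(\rho+o(1))n\le(1-\delta/2)n$ variables. The whole multiplier is therefore $e^{o(n)}$. It suffices to bound the integral over the remaining unknowns uniformly in $\zeta\le R\le1+o(1)$.

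*(d) Factorization.* Divide the range of $B$ into cells $\rho y'\le\mu^2B\le\rho y'e^{1/n}$, where $y'=ye^{i/n}$ and $i=0,1,\dots$. On such a cell,

$$\mu^2\tau^2\ge1-\rho+\rho y',\qquad \frac{u(R+G)^2}R\ge2\mu\sqrt R+\frac{2\mu G}{\sqrt R}-(1-\rho),$$

$$1\le e^{1+n\rho/2}\,e^{-n\mu^2B/(2y')},\qquad 1\le(y'e^{\gamma'})^{(n\rho+1)/2}\prod_{j>q}(y'e^{\gamma'})^{-ds_j^2/2}.$$

Insert these four inequalities in the product of (11) and (12). The relevant groups contribute at least $-\sqrt\zeta$ to $G/\sqrt R$, and we discard that contribution at a cost of $e^{o(n)}$. The integrand then factorizes over groups. After summing over $\mathcal A$, the integral is at most

$$e^{o(n)}\,y'\exp\Big\{-\frac n2[L_\rho(y')-\gamma'\rho]\Big\}(1+K_0)^{p}K_1^q.\tag{13}$$

Here $K_0$ is the integral for one nonzero irrelevant group, and $K_1$ bounds the contribution of one relevant group.

To write $K_0$, let $t$ be the norm of the group, $s=\min\{t/(a\lambda),1\}$, and $w=\{n/(dR)\}^{1/2}\{P'_\lambda(t)+\nu t\}$. Let $f_d$ be the density of $\chi_d$. Polar coordinates give

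$$K_0=\int_0^\infty\sqrt{n/R}\,\{\nu+I(t<a\lambda)\}\,f_d(\sqrt d\,w)\,e^{n\mu^2t^2(1-1/y')/2}\,(y'e^{\gamma'})^{-ds^2/2}\,dt .$$

On $t\ge a\lambda$ we have $\sqrt d\,w=\sqrt n\,\mu t$. By the moment generating function of $\chi_d^2$, this part is at most $e^{-d\gamma'/2}$.

For $t<a\lambda$, put $\phi(w)=h(w^2)-\gamma'$, $w_0=x(\gamma')^{1/2}\le\sqrt y$ and $w_2=\lambda\{n/(dR)\}^{1/2}$. By (A2), $w_2-w_0\ge cw_2$. By (1), $w\ge(1-s)w_2+s\sqrt y\ge1$.

Now $\phi(w_0)=0$. On $[1,\infty)$ we have $\phi'\ge0$, and $\phi''\ge2$ is decreasing. Taylor's formula therefore gives

$$\phi(w)\ge\phi\big((1-s)w_0+s\sqrt y\big)+c(1-s)^2w_2^2\ge s^2\phi(\sqrt y)+c(1-s)^2w_2^2 .$$

By Stirling's formula, $f_d(\sqrt d\,w)\le e^{-dh(w^2)/2}$ for $w\ge1$. Also $n\mu^2t^2=ds^2y$, and $y(1-1/y')-\log y'\le h(y)$. So this part of $K_0$ is at most

$$Ce^{-d\gamma'/2}\lambda\sqrt{n/R}\int_0^1e^{-c(1-s)^2n\lambda^2/R}ds\le Ce^{-d\gamma'/2}.$$

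Consequently $(1+K_0)^p=e^{o(n)}$.

A relevant group has weight

$$(n/2\pi R)^{d/2}\exp\{-n\|g_j\|^2/(2R)-n\mu^2\|\Delta_j\|^2/(2y')\},$$

multiplied by $\det(M_j+\nu I)$ if $\beta_j\ne0$. There are three cases.

- If $\beta_j=0$, integration over $g_j$ gives at most one.
- The region $\|\beta_j\|\ge a\lambda$ gives at most $y'^{d/2}$.
- On $0<t=\|\beta_j\|<a\lambda$, (A3) gives $\|\Delta_j\|\ge t$. The exponent is then at most $-dw^2/(4y')$, so polar coordinates and $f_d\le1$ give at most $n^C(2y')^{d/2}$.

Thus we may take $K_1=n^C(2y')^{d/2}$.

*(e) Summation.* We have $(1-\rho)\log y'\le L_\rho(y')+\log(1/\rho)$, and $qd\log(1/\rho)\le qdA/\delta_0=o(n)$. Hence

$$y'^{\,2}K_1^q\le\exp\{o(n)(1+L_\rho(y'))\}.$$

Moreover, $L_\rho(y')\ge L_\rho(y)=J+h(u)$, and the sum of $1/y'$ over all cells is at most $2n$. Summing (13) and using (10) and (9), we obtain

$$\Pr(\mathcal B)\le\exp\Big\{-\frac n2\big[(1-o(1))J-\gamma'\rho-o(1)\big]\Big\}\le e^{-cn}.$$

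A union bound over the intervals, together with Step 2, proves (i).

***Step 4. Irrelevant groups with large least squares coefficients.*** For (ii), we may pass to a subsequence along which $\rho^*$ converges and $\gamma$ converges in $[0,\infty]$.

Suppose first that $\rho^*\to1$. Take a set $S$ of $\lfloor n/d\rfloor+1$ irrelevant groups. Almost surely, $X_S$ has rank $n$ and its kernel contains a vector with no zero block. So $X_S\beta_S=Y$ has a solution whose blocks all exceed $a\lambda$ in norm. Extended by zero, it is a local minimizer of the required size.

From now on the limit of $\rho^*$ is below one, and $\delta$ is so small that $(1+\delta)\rho^*\le1-\delta$. Project the data on the orthogonal complement of $X^{(1)}$, which has dimension $n_0=n-qd$. This gives independent standard Gaussian blocks $\tilde X_j$, $j>q$, and an independent vector $\tilde\epsilon$ with $\|\tilde\epsilon\|^2/n\to1$ in probability.

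Call a nonempty set $S$ *good* if $|S|\le(1+\delta)m^*$ and the least squares coefficients of $\tilde\epsilon$ on $\tilde X_S$ satisfy $a\lambda<\|b_j\|<(1+\delta)a\lambda$ for all $j\in S$. We show that a good set exists whp.

If $\gamma\to0$, the hypothesis of (ii) implies $\log n=o(d)$. By (5), $A$ is bounded and $\rho^*=1-1/A+o(1)$. Fix any $S$ such that $\rho=|S|d/n$ satisfies $(1-\rho)A\to1-\delta/2$. The vector $b$ is rotation invariant, with $\|b\|^2=(1+o_p(1))\rho/(1-\rho)$. Hence $\|b_j\|^2=(1+o_p(1))a^2\lambda^2/(1-\delta/2)$ uniformly in $j$, and $S$ is good whp.

It remains to treat $\gamma\ge c$. In this case $\ell=\log(p/n)\ge c\log n$, and $\gamma\rho^*\ge c$ by (5).

*(a) Parameters.* By (6), there are a constant $c_1>0$ and $\rho_1\in(\rho^*,(1+\delta/2)\rho^*]$ with $\rho_1<\bar\rho$ and $\psi(\rho_1)=(1-2c_1)\gamma$. Put $v=(1+\delta')(1-\rho_1)A$. By (4), $J(\rho_1,v)\le(1-c_1)\gamma\rho_1$ for a small constant $\delta'\in(0,\delta/2)$.

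Let $\xi$ be a constant, to be chosen much smaller than $\delta'$. Define

$$n_+=\lceil(1+\xi)n\rceil,\qquad m=\lceil\rho_1n_+/d\rceil,\qquad\rho=md/n_+ .$$

Let $u,y$ correspond to $(\rho,v)$. By (4), $J(\rho,v)/\rho\le J(\rho_1,v)/\rho_1$, so

$$\mathcal H:=n_+J(\rho,v)/2\le(1-c_1)m\ell .$$

Note that $n=O(m\ell)$. Put

$$t^2=\frac{\rho v}{(1-\rho)m}=(1+\delta')(1+O(\xi))a^2\lambda^2.$$

For $0\le k\le m$, put $n_k=n_+-kd$, $\rho_k=(m-k)d/n_k\le\rho$, and

$$u_k=1-\rho_k+\frac{\rho_ky}{1-\rho_k+\rho_ky}.$$

In this step only, $n_k$ with a variable index has this meaning, while $n_0=n-qd$ is kept for the projected sample size.

*(b) An auxiliary event.* Consider $m$ independent standard Gaussian $n_+\times d$ blocks $Z=(Z_1,\dots,Z_m)$ and a response $e\sim N(0,I/u)$. Let $b$ be the least squares coefficient, $W=Z^{\mathrm T}Z$, and $e_K$ the residual of $e$ on $Z_K$. Let $\mathcal E$ be the event that $Z$ has full rank and, for all $j$ and all sets $K$ of every size $k$,

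$$t\le\|b_j\|\le(1+1/\ell)t,\qquad\|(W^{-1})_{jj}\|\le C/n,$$

$$\big|\,\|e_K\|^2-n_ku_k/u\,\big|\le C\Big\{n/\ell+\Big[n\log\Big(n\binom mk\Big)\Big]^{1/2}\Big\}.\tag{14}$$

The right side of (14) is $o(m\ell)$. For $k\le\xi m$, (14) implies $\|e_K\|^2=n(1+O(\xi^{1/4}))$. For $K=\emptyset$, it implies $\|e\|^2=(1+o(1))n_+$, by (3).

The vector $b$ is rotation invariant, and $u\|b\|^2$ is a ratio of independent $\chi^2_{md}$ and $\chi^2_{n_+-md+1}$ variables. Chernoff's bound gives

$$\Pr{}_u\{u\|b\|^2\ge\rho y/(1-\rho)\}\le e^{-n_+L_\rho(y)/2}.\tag{15}$$

The level in (15) equals $umt^2$. By Stirling's formula, $\|b\|/(t\sqrt m)$ lies in $[1+1/(3\ell),1+2/(3\ell)]$ with probability at least $e^{-n_+L_\rho(y)/2-o(n)}$. Independently, all block norms are within a factor $1\pm1/(6\ell)$ of $\|b\|/\sqrt m$ with probability at least $(c/\ell)^m$. To see this, represent the direction of $b$ by $m$ independent Gaussian blocks.

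The joint density of $(Z,b)$ shows that, given $b$, the matrix $W$ is Wishart with $n_++1$ degrees of freedom and scale $(I+ubb^{\mathrm T})^{-1}$. The residual sum of squares is an independent $\chi^2_{n_+-md}/u$ variable. Schur complements of Wishart matrices are Wishart (Muirhead, 1982, Theorem 3.2.10). Hence, given $b$,

$$\|e_K\|^2\overset{d}{=}\frac{\chi^2_{n_+-md}}u+\frac{\|b_{K^c}\|^2}{1+u\|b_{K^c}\|^2}\,\chi^2_{n_k+1}.$$

Likewise, $\{(W^{-1})_{jj}\}^{-1}$ is Wishart with at least $cn$ degrees of freedom and scale $(I+ub_jb_j^{\mathrm T})^{-1}$.

Under the first condition of $\mathcal E$, the mean in the last display is $n_ku_k/u+O(n/\ell+1)$, and $\|b_j\|\to0$. Chi-square tail bounds, singular value bounds and a union bound show that the other conditions then hold with conditional probability at least $1/2$, if $C$ is large. Thus

$$\Pr{}_u(\mathcal E)\ge\exp\{-n_+L_\rho(y)/2-o(m\ell)\}.$$

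The event $\|e\|^2\ge(1-o(1))n_+$ has probability at most $e^{-n_+h(u)/2+o(n)}$. So some fixed value of $e$ satisfies

$$F_0:=\Pr(\mathcal E\mid e)\ge e^{-\mathcal H-o(m\ell)}.\tag{16}$$

We keep this $e$ from now on.

*(c) Conditional probabilities.* Let $F_k(x)$ be the probability of $\mathcal E$ when the first $k$ blocks are fixed at $x$. We claim that, uniformly in $k$ and $x$,

$$F_k(x)\le\exp\{-(1-k/m)\mathcal H+o(m\ell)\}.\tag{17}$$

This is trivial for $k=m$. Otherwise, project out $x$, which leaves a regression with $n_k$ rows and $(m-k)d$ columns. If $F_k(x)>0$, then by (14) its response has squared norm at most $s=n_ku_k/u+o(m\ell)$, where we take $s\ge n_ku_k/u$. On $\mathcal E$, its coefficient vector has squared norm at least

$$(m-k)t^2=\rho_ky/\{u(1-\rho_k)\}.$$

The probability of the latter event increases with the norm of the response. Applying (15) to the smaller regression therefore gives

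$$F_k(x)\le\frac{e^{-n_kL_{\rho_k}(y)/2}}{\Pr(\chi^2_{n_k}\ge us)}\le\exp\{-n_k\Psi_y(\rho_k)/2+o(m\ell)\}.$$

Here we used $u_k\ge1$, $h'\le1$ and the chi-square density. Since $\Psi_y(\rho)=J(\rho,v)$, (17) follows from (7).

*(d) A measure with small marginals.* Put $\Lambda=e^{(1-c_1/2)\ell}$. Choose $(k,x)$ so that $\Lambda^{-k}F_k(x)$ is at least half of its supremum over all pairs. By (16) and (17), every pair with $k\ge\xi m$ has $\Lambda^{-k}F_k(x)<F_0/2$ for large $n$. So the chosen $k$ is less than $\xi m$.

Let $\pi$ be the law of the other $m'=m-k$ blocks, given $x$ and $\mathcal E$. It is exchangeable. Relative to Gaussian measure, its marginal on any $j$ blocks has density

$$F_{k+j}(x,\cdot)/F_k(x)\le2\Lambda^j.$$

Project out $x$. We obtain a regression with $n'=n_+-kd\ge n$ rows and a fixed response $e'$, where $\|e'\|^2=n(1+O(\xi^{1/4}))$. Under $\pi$, its coefficients and its inverse Gram matrix satisfy the first two conditions of $\mathcal E$.

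*(e) Removing the extra rows.* Write the design of this regression as $O\Gamma$, where $O$ has $N'=m'd$ orthonormal columns and $\Gamma$ is square. Let $r'$ be its residual. Let $\Pi$ be a uniformly random orthogonal projection of rank $n_0=n-qd$ in $\mathbb R^{n'}$. Applying $\Pi$ to the data changes the coefficient vector by $\Gamma^{-1}w$, where

$$w=(O^{\mathrm T}\Pi O)^{-1}O^{\mathrm T}\Pi r'.$$

The vector $w$ is rotation invariant. Since $n'-n_0\le2\xi n$,

$$E\|O^{\mathrm T}\Pi r'\|^2=N'\|r'\|^2E\,\Pi_{12}^2\le C\xi N'.$$

Since $N'\le(1-c)n_0$, the usual bounds on Gaussian singular values give $O^{\mathrm T}\Pi O\succeq cI$ whp. Each block of $d$ rows of $\Gamma^{-1}$ has norm at most $C/\sqrt n$. So, with probability at least $0.9$, every coefficient block changes by at most

$$C\{\xi(d+\log n)/n\}^{1/2}\le C\sqrt\xi\,\lambda,$$

where $C$ does not depend on $\xi$.

By Fubini's theorem, we can fix $\Pi$ so that this event has $\pi$-probability at least $1/2$ and $\|\Pi e'\|^2=n(1+O(\xi^{1/4}))$. Condition $\pi$ on the event, and apply $\Pi$. The result is an exchangeable law $\pi'$ on $m'$ blocks of size $n_0\times d$, whose marginal densities are at most $(4\Lambda)^j$. It is carried by the open set $\mathcal O$ of full rank tuples for which all coefficient blocks of $\Pi e'$ have norm within $C\xi^{1/4}t$ of $t$, strictly.

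*(f) Finding such a tuple.* Theorem 1.6 of Frankston et al. (2021) states the following. Let a hypergraph on $M_0$ vertices have edges of size $m'$, with repeats allowed. Suppose that each set of $j$ vertices lies in at most a fraction $s^j$ of the edges, for every $j$. Then a uniformly random set of $CsM_0\log m'$ vertices contains an edge with probability tending to one as $m'\to\infty$, where $C$ is universal.

Partition $\mathbb R^{n_0\times d}$ into $M_0$ cells of equal Gaussian measure, using products of quantile intervals. Let $M_0\to\infty$ with $n$ fixed. With $\pi'$-probability tending to one, the $m'$ blocks lie in distinct cells whose product is contained in $\mathcal O$. Condition on this event and approximate the probabilities by rationals. We get a hypergraph as above, with $s=16m'\Lambda/M_0$.

In the same limit, the cells occupied by the $\tilde X_j$ form a uniformly random set of size $p-q$. Finally,

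$$m'\Lambda\log m'\le pe^{-c_1\ell/2}\log n=o(p).$$

So whp some $m'$ of the $\tilde X_j$ form a point of $\mathcal O$. By rotation invariance and scaling, we may replace $\Pi e'$ by $\tilde\epsilon$, at the cost of another factor $1+O(\xi^{1/4})$ in the coefficients. For small $\xi$, the resulting set is good.

***Step 5. From a good set to a local minimizer.*** Order the subsets of irrelevant groups in advance. Let $S$ be the first good set, and let $\beta$ be the least squares fit of $Y$ on $X^{(1)}$ and $X_S$. Its blocks in $S$ are the $b_j$, so their norms exceed $a\lambda$.

For $j>q$, let $e^{(j)}$ be the residual of the corresponding fit for the first good set that does not contain $j$, and zero if there is no such set. This vector is independent of $X_j$, and $\|e^{(j)}\|\le\|\epsilon\|$. It equals $Y-X\beta$ whenever $j\notin S$. By (8), whp all unselected groups satisfy $\|g_j\|<\lambda$.

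The choice of $S$ does not involve the components of the irrelevant blocks in the span of $X^{(1)}$. Hence, given $X^{(1)}$, $\epsilon$ and the projected data, the first $q$ blocks of $\beta-\hat\beta^o$ are jointly $N(0,\|b\|^2(X^{(1)\mathrm T}X^{(1)})^{-1})$. Since $\|b\|^2\le C\lambda^2n/d$, the largest of them is $O_p(\lambda\sqrt{\log(2q)})$. By (A3), whp $\|\beta_j\|>a\lambda$ for all $j\le q$. As in Step 2, $\beta$ is then a strict local minimizer.

Moreover,

$$\sum_{j\le q}\|\beta_j-\beta_j^*\|^2=O_p\{(1+\|b\|^2)qd/n\}=o_p(T^*).$$

The bounds in (ii) follow from the definition of a good set, after decreasing $\delta$. This completes the proof. $\square$

**Remark 1.** The threshold depends on $a$ and $\lambda$ only through $a\lambda$, the point at which the penalty becomes flat. The group MCP with $a>2$ has all the properties that we used, so Theorem 1 holds for it with the same $m^*$.

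**Remark 2.** By (5), $T^*\ge\sigma^2(a^2\lambda^2/\lambda_0^2-1)$ for every group size. Under (A1), $\|\beta-\beta^*\|^2$ is the model error. Take $a=3$, the value used by Guo et al. (2015). With probability tending to one, every stationary point is either exactly the oracle estimator or has model error above $8\sigma^2$. No sparsity restriction or side constraint on the point is needed.

## 3. Explicit thresholds

In this section, we solve (2) in three settings. Conditions (A1)–(A3) are assumed throughout, and both parts of Theorem 1 apply in full. The values are analytic limits, not simulation results.

**Example 1 (polynomial rates).** Let $d$ be fixed, $p=n^{\alpha+o(1)}$ with $\alpha>1$, and $\lambda=n^{\kappa-1/2+o(1)}$ with $0<\kappa<1/2$. For fixed $\rho$, (3) gives $J(\rho,(1-\rho)A)=(1-\rho)\log A+O(1)$. Since $\log A\sim2\kappa\log n$ and $\gamma\sim2(\alpha-1)d^{-1}\log n$,

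$$\frac{m^*}n\to\frac{\kappa}{d\kappa+\alpha-1}.$$

So uniqueness extends to models of size proportional to $n$. The critical value of $\sum_{j>q}\|\beta_j\|$ is of order $n\lambda$, which exceeds $1/\lambda$ by a factor $n^{2\kappa+o(1)}$.

The proof in Guo et al. (2015) requires $p/(\sqrt n\lambda)^{2k}\to0$ for errors with $2k$ moments. Under that growth condition $\alpha\le2k\kappa$, so every spurious stationary point selects more than $n/(d+2k)$ irrelevant groups, with probability tending to one.

**Example 2 (large groups).** Let $\log p=o(d)$ and $\lambda=\theta\lambda_0$ with fixed $\theta>1$. Then $\gamma\to0$ and $A\to a^2\theta^2$, so (5) gives

$$\rho^*\to1-\frac1{a^2\theta^2},\qquad T^*\to\sigma^2(a^2\theta^2-1).$$

Thus the bound in Remark 2 is attained in the limit. For $a=3$, the limit of $\rho^*$ exceeds $8/9$.

**Example 3 (small groups).** Let $d=o(\log p)$, $p\ge n^{1+c}$ and $\lambda=\theta\lambda_0$ with fixed $\theta>1$. Then $A\asymp\gamma\to\infty$. By (3), $\gamma\rho^*\le\log(1+2A\rho^*)$, so $A\rho^*$ is bounded. Together with (5), this gives $m^*\asymp n/\log p$ and $\rho^*\to0$.

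**Table 1.** Number of irrelevant variables in the sparsest spurious local minimizer, divided by $n$.

| Group size | Penalty | Asymptotic value |
|---|---|---|
| Fixed, with $p=n^\alpha$ | $n^{\kappa-1/2}$ | $d\kappa/(d\kappa+\alpha-1)$ |
| $\log p=o(d)$ | $\theta\lambda_0$ | $1-1/(a\theta)^2$ |
| $d=o(\log p)$, with $p\ge n^{1+c}$ | $\theta\lambda_0$ | of order $d/\log p$ |

Table 1 shows two ways to push the spurious solutions out to models of size proportional to $n$. One is to raise the penalty polynomially, which requires stronger signals. The other is to use large groups, which works with a penalty at a constant multiple of the noise level.

## 4. Conclusion

For independent Gaussian groups of equal size, we have bounded the size and the error of every group SCAD stationary point other than the oracle estimator. The bound on the size is attained when $p\ge n^{1+c}$ or $\log p=o(d)$. The bound on the error is attained if, in addition, $\rho^*$ stays away from one. The results are asymptotic, and the construction does not show that any particular algorithm reaches the spurious minimizers. Correlated predictors and unequal group sizes are not covered, and we expect them to change equation (2).

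## References

Alweiss, R., Lovett, S., Wu, K., Zhang, J., 2021. Improved bounds for the sunflower lemma. Ann. of Math. 194, 795–815.

Azaïs, J.-M., Wschebor, M., 2009. Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken.

Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. 96, 1348–1360.

Frankston, K., Kahn, J., Narayanan, B., Park, J., 2021. Thresholds versus fractional expectation-thresholds. Ann. of Math. 194, 475–495.

Gamarnik, D., Zadik, I., 2022. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. Ann. Statist. 50, 880–903.

Gordon, Y., 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Lecture Notes in Math., vol. 1317. Springer, Berlin, pp. 84–106.

Guo, X., Zhang, H., Wang, Y., Wu, J.-L., 2015. Model selection and estimation in high dimensional regression models with group SCAD. Statist. Probab. Lett. 103, 86–92.

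Huang, J., Breheny, P., Ma, S., 2012. A selective review of group selection in high-dimensional models. Statist. Sci. 27, 481–499.

Kim, Y., Choi, H., Oh, H., 2008. Smoothly clipped absolute deviation on high dimensions. J. Amer. Statist. Assoc. 103, 1665–1673.

Kim, Y., Kwon, S., 2012. Global optimality of nonconvex penalized estimators. Biometrika 99, 315–325.

Loh, P.-L., Wainwright, M.J., 2015. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. J. Mach. Learn. Res. 16, 559–616.

Loh, P.-L., Wainwright, M.J., 2017. Support recovery without incoherence: a case for nonconvex regularization. Ann. Statist. 45, 2455–2482.

Maillard, A., Ben Arous, G., Biroli, G., 2020. Landscape complexity for the empirical risk of generalized linear models. Proc. Mach. Learn. Res. 107, 287–327.

Montanari, A., Saeed, B., 2026. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

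Muirhead, R.J., 1982. Aspects of Multivariate Statistical Theory. Wiley, New York.

Tibshirani, R., 1996. Regression shrinkage and selection via the Lasso. J. R. Stat. Soc. B 58, 267–288.

Wang, L., Chen, G., Li, H., 2007. Group SCAD regression analysis for microarray time course gene expression data. Bioinformatics 23, 1486–1494.

Yuan, M., Lin, Y., 2006. Model selection and estimation in regression with grouped variables. J. R. Stat. Soc. B 68, 49–67.

Zhang, C.-H., 2010. Nearly unbiased variable selection under minimax concave penalty. Ann. Statist. 38, 894–942.

Zhang, C.-H., Zhang, T., 2012. A general theory of concave regularization for high-dimensional sparse estimation problems. Statist. Sci. 27, 576–593.
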